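**Letter**

Claude

*Autonomous unpublished manuscript*

# Event Triggering Accelerates the Quantized Zero-Gradient-Sum Algorithm to the Optimal Order for Quadratic Costs Over Balanced Directed Networks

Dear Editor,

This letter determines how far the linear rate of the quantized discrete-time event-triggered zero-gradient-sum algorithm (QDE-ZGS) of Yuan, Shi and He [1] can be improved. Let $\chi$ be the joint condition number of the costs and the weight-balanced network, and let $\varphi<\pi/2$ bound the sector angle of the Laplacian. The rate proved in [1] corresponds to order $\chi\ln(1/\tau)$ iterations for accuracy $\tau$. Consider quadratic costs with a known bound on the initial state, fixed $\varphi$, large $\chi$ and $\tau\le1/\chi$. We show that the optimal count, in the worst case over networks and dimensions, has order

$$\chi^{\nu}\ln(1/\tau),\qquad \nu=\frac{\pi}{2(\pi-\varphi)}\in[1/2,1).$$

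This order is attained by the unchanged algorithm, with a scale sequence and thresholds that satisfy the hypotheses of [1]. For twice continuously differentiable strongly convex costs, the same acceleration is obtained asymptotically from every initial state.

The ZGS method [2], [3] needs no auxiliary optimization variable. In [1] it is combined with the zooming-in encoder of [4] and a trigger that acts on quantized increments. The analysis there treats the triggering error as a disturbance. However, the simulation in [1] reports slightly better accuracy with the trigger than without it. This raises the question of whether the trigger can really make the algorithm faster, and by how much.

Acceleration is usually obtained by changing the optimization step. On undirected networks, momentum gives the optimal order $\sqrt\chi$ [5], with lower bounds in [5], [6]. Quantized accelerated methods, such as [7] and [8], also rely on momentum. Varying the gain accelerates quadratic problems [9]. With a fixed gain, delayed states can speed up continuous-time consensus, but at most by the factor $e$ [10]. For polynomial iterations, $\nu$ is the classical exponent of the Green function at a corner; see [11] for this approach. That theory does not say which polynomials an encoder can produce, and it gives no lower bound for nonlinear network algorithms.

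The starting point here is a feature of the encoder in [1]. Between events it keeps adding the last symbol, multiplied by the *current* scale. The scale sequence can therefore be used to program extrapolation steps. The contributions are as follows:

1) At a fixed gain allowed by [1], QDE-ZGS halves its error bound every $O(\chi^\nu)$ iterations on quadratic costs with a known initial bound, using a finite alphabet. For general $C^2$ strongly convex costs, it has asymptotic factor $1-\Omega(\chi^{-\nu})$ (Theorem 1).

2) For every $\varphi$, balanced networks are constructed on which no gain, scale sequence or thresholds give a better order, once the dimension is large enough (Theorem 2).

3) The trigger is essential. On a four-agent ring, with gains in the range of [1], exact communication needs $\Omega(\chi)$ iterations to halve the error. So does every scale sequence with small thresholds (Theorem 3).

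**Notations:** $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $y^\dagger$ is the conjugate transpose. The coefficient of $q^r$ in a polynomial $w$ is $[q^r]w$. The letter $C$ denotes positive constants that depend only on $\varphi$ and on a parameter $\eta\in(0,1/2]$, which is arbitrary but fixed.

**Preliminaries and algorithm description:** A network of $n\ge2$ agents minimizes $\sum_if_i$ over $\mathbb R^m$. The minimizer is $x^*$.

Assumption 1: Each $f_i$ is $C^2$, with $\nabla^2f_i\ge\theta I$ everywhere and $H_i:=\nabla^2f_i(x^*)\le\Theta I$, where $\theta>0$.

Assumption 2: The network is strongly connected and weight-balanced. Its Laplacian satisfies $|\operatorname{Im}y^\dagger Ly|\le\tan\varphi\,\operatorname{Re}y^\dagger Ly$ for all $y\in\mathbb C^n$.

Every strongly connected balanced network admits some $\varphi<\pi/2$, and undirected networks admit $\varphi=0$. Let $\mu$ be the second smallest eigenvalue of $(L+L^T)/2$. Let $\varepsilon$ be the largest number with $\varepsilon L^TL\le L+L^T$. This inequality says $\|I-\varepsilon L\|\le1$, so $\varepsilon$ is the constant of [1]. For a gain $c>0$, put

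$$\kappa=\Theta/\theta,\qquad \chi=\frac{\kappa}{\varepsilon\mu},\qquad \delta=\frac{c\mu}{\Theta}.$$

The gains allowed in [1] are $0<c<\varepsilon\theta/6$. For these, $\delta<1/(3\kappa)$ because $\varepsilon\mu\le2$. The choice $c=\varepsilon\theta/7$ gives $\delta=1/(7\chi)$.

Let $Q$ round each coordinate to a nearest integer, and let $\mathcal L=L\otimes I_m$. QDE-ZGS starts from $x_i(0)=\arg\min f_i$ and $\xi_i(0)=\tilde z_i(0)=0$. For $k\ge1$, the encoder is

$$\begin{aligned}
z_i(k)&=Q\big((x_i(k)-\xi_i(k-1))/s(k-1)\big),\\
\tilde z_i(k)&=\begin{cases}z_i(k),&\|z_i(k)-\tilde z_i(k-1)\|^2\ge E_i(k),\\ \tilde z_i(k-1),&\text{otherwise},\end{cases}\\
\xi_i(k)&=\xi_i(k-1)+s(k-1)\tilde z_i(k).
\end{aligned}\tag{1}$$

The stacked gradients $\nabla F(k)=(\nabla f_i(x_i(k)))_i$ obey

$$\nabla F(k+1)=\nabla F(k)-c\mathcal L\xi(k),\qquad k\ge0.\tag{2}$$

In particular, $x(1)=x(0)$ and $\sum_i\nabla f_i(x_i(k))=0$ for all $k$. Write $y=x-\mathbf 1_n\otimes x^*$ and $\hat y=\xi-\mathbf 1_n\otimes x^*$.

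A *schedule* is a choice of $s(k)>0$ and $E_i(k)\ge0$. It is *admissible* if the thresholds are bounded and $s(k)$ is bounded by a decaying exponential, as in [1, Theorem 2].

**Main results:** We begin with an idealized encoder without rounding. Given a matrix $A$, two instructions act on a triple $(y,\hat y,v)$. Assignments are made from left to right.

- Send: $v\leftarrow y-\hat y,\quad \hat y\leftarrow y,\quad y\leftarrow y-A\hat y$.
- Hold$(\omega)$, with $\omega\ge0$: $\hat y\leftarrow\hat y+\omega v,\quad y\leftarrow y-A\hat y$.

A *program* is a finite list of instructions that begins with Send and has $\omega=0$ in every Hold before its second Send. It maps $y$ to $P(A)y$ for a polynomial $P$, whatever the initial $\hat y$ and $v$. Concatenating programs multiplies their polynomials.

A program of length $N$ always has $P(0)=1$ and $P'(0)=-N$. Hence a long gradient step $1-\lambda/t$, with $t$ small, cannot be produced by a short program. The first lemma shows that many such steps can be produced together, if a double negative zero corrects the derivative.

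Lemma 1: Let $D\ge4$ be even, $d=D+2$ and $\ell=70D^4$. Let $P$ be a real polynomial of degree $d$ with leading coefficient $p_d>0$. Suppose that $P(0)=1$, $P'(0)=-d\ell$, and all zeros have modulus at most $1/(20d\ell)$. Then $P$ is the polynomial of a program made of the $d$ *segments*

$$\text{Send},\ \underbrace{\text{Hold}(0),\ldots,\text{Hold}(0)}_{\ell-2},\ \text{Hold}(\omega_j),\qquad j=0,\ldots,D+1,$$

with $\omega_0=0$, $\omega_j\le3D$ for $j\le D$, and $\omega_{D+1}\le p_d$.

Proof: Take $A=\lambda$ scalar, and put $\Lambda=\ell\lambda$ and $q=1-\Lambda$. Let $y_j$ be the value of $y$ at the start of segment $j$, with $y_0=1$. Let $v_j$ be the value of $v$ after its Send. Then

$$y_{j+1}=qy_j-\lambda\omega_jv_j,\qquad v_{j+1}=-\Lambda y_j-(1+\lambda)\omega_jv_j.$$

Choose $\omega_j=-a_{j-1}/a_j$ for $j\ge1$, where $a_j$ has sign $(-1)^j$. Writing $\omega_jv_j=\Lambda w_j/a_j$ gives $w_0=0$ and

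$$y_{j+1}=qy_j-\frac{\Lambda^2w_j}{\ell a_j},\qquad w_{j+1}=a_jy_j+\Big(1+\frac\Lambda\ell\Big)w_j.\tag{3}$$

Thus $\deg y_j\le j$, $\deg w_j\le j-1$, and $y_j\equiv q^j \pmod{\Lambda^2}$. With $B_j=\binom Dj$, let $(a_0,\ldots,a_D)$ range over the box $|a_j-(-1)^jB_j|\le B_j/2$.

Fix $\rho\in[1/D,D]$. Put $b_j=B_j\rho^j$ for $j\le D$, $b_{D+1}=b_D$, and $\bar b_j=\max_{i\le j}b_i$. The sequence $b_j$ is unimodal, so $b_j/\bar b_j$ is nonincreasing. Define

$$Y_j=\frac{b_j}{\bar b_j\rho^j}\max_{|q|=\rho}|y_j-q^j|,\qquad W_j=\frac1{\bar b_j}\max_{|q|=\rho}\Big|w_j-\sum_{i<j}a_iq^i\Big|.$$

On this circle, $|w_j|\le(W_j+3j/2)\bar b_j$ and $|\Lambda|^2/\rho\le2D$. Hence (3) gives, for $j\le D$,

$$Y_{j+1}\le Y_j+\frac{4D}\ell\Big(W_j+\frac{3j}2\Big),\qquad W_{j+1}\le W_j+\frac32Y_j+\frac{D+1}\ell\Big(W_j+\frac{3j}2\Big).$$

By induction, $Y_j\le8D^2j/\ell<1$ and $W_j\le13D^3j/\ell<1/4$ for $j\le D+1$. For each $0\le r\le D$, some $\rho\in[1/D,D]$ makes $b_r$ the largest term. Cauchy's estimate on that circle yields

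$$\big|[q^r]w_{D+1}-a_r\big|\le B_r/4.\tag{4}$$

The choice $\rho=3$ gives $|qy_{D+1}|\le18\cdot4^D$ on $|q|\le3$, and hence on $|\Lambda|\le2$. So the coefficients of $\Lambda^2,\Lambda^3,\ldots$ in $qy_{D+1}$ have absolute sum at most $4^d$.

As a polynomial in $\Lambda$, $P$ has zeros of modulus at most $1/(20d)$ and leading coefficient $\Omega=p_d\ell^{-d}\ge(20d)^d$. Both $P$ and $qy_{D+1}$ equal $1-d\Lambda$ modulo $\Lambda^2$. Therefore

$$G=\frac{P-qy_{D+1}}{\Omega\Lambda^2}$$

is a polynomial of degree at most $D$. The $\Lambda$-coefficients of $G-\Lambda^D$ have absolute sum at most

$$\Big(1+\frac1{20d}\Big)^d-1+(5d)^{-d}<\frac14.$$

Since $|[q^r]\Lambda^k|\le B_r$ for $k\le D$,

$$\big|[q^r]G-(-1)^rB_r\big|\le B_r/4.\tag{5}$$

By (4) and (5), the continuous map $a_r\mapsto a_r+[q^r](G-w_{D+1})$ sends the box into itself. Brouwer's theorem gives a point with $w_{D+1}=G$. Set $a_{D+1}=-1/(\ell\Omega)$, which has the required sign. Then (3) gives $y_{D+2}=P$. Finally, $\omega_j\le3B_{j-1}/B_j\le3D$ for $1\le j\le D$, and $\omega_{D+1}=a_D\ell\Omega\le p_d$. ■

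These programs are now assembled into one that contracts on

$$\Sigma=\{\lambda\in\mathbb C:\ |\lambda|\ge\delta,\ |\arg\lambda|\le\varphi,\ |\lambda|^2\le\operatorname{Re}\lambda\}.$$

The reordering in Step 3 below follows the idea of Lebedev and Finogenov [12].

Lemma 2: For $0<\delta<1$, there is a program of length $N\le C\delta^{-\nu}$ with $|P|\le1/20$ on $\Sigma$. It is a concatenation of *blocks*, each consisting of at least two Sends followed by at most one program from Lemma 1. Moreover:

(a) The polynomial of any run of consecutive blocks has modulus at most $\exp(C\delta^{-\eta})$ on $\Sigma$.

(b) In each block, $\prod_j2\ell(1+\omega_j)\le\exp(C\delta^{-\eta})$.

Proof: *Step 1: construction.* Put $\gamma=\eta/5$, and fix $\nu<\nu'<\alpha<(\nu+\gamma)/(1+\gamma)$. We will choose, in this order, a small $t_0\in(0,1)$, a large $C_0$, a large integer $i_0$, and a large $u_0\ge2i_0t_0^{-\nu}$. Let $M=u_0\delta^{-\nu}$. Let $Z$ contain four copies of each of the points

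$$(i/M)^{1/\nu}\quad(i_0<i\le Mt_0^\nu),\qquad (i/M)^{1/\nu'}\quad(0<i\le Mt_0^{\nu'}).$$

Then $Z\subset[M^{-2},t_0]$, and for each fixed $p\in[0,\nu)$,

$$\sum_{t\in Z}t^{-p}\le CM,\qquad \sum_{t\in Z}t^{-1}\le CM^{1/\nu}.\tag{6}$$

Split $Z$ into groups from the top down. If $t$ is the largest remaining point, the next group consists of the $4\lceil t^{-\gamma}\rceil$ largest remaining points, or of all of them if fewer remain. For a group of size $D$, with $d$ and $\ell$ as in Lemma 1, form

$$(1+T\lambda)^2\prod_{t\in\text{group}}(1-\lambda/t),\qquad 2T=\sum_{t\in\text{group}}t^{-1}-d\ell.$$

Every point $t$ of the group satisfies $D\le8t^{-\gamma}$. As $5\gamma\le1/2$, a small $t_0$ ensures $1/t\ge20d\ell$, and then also $T\ge20d\ell$. So Lemma 1 applies. The resulting program has length $d\ell\le C\sum_{t\in\text{group}}t^{-4\gamma}$. These lengths total at most $CM$ by (6), because $4\gamma<\nu$.

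Append empty groups, with $T=0$, until the number $J$ of groups is a power of two. Then $J\le CM$. Form blocks by placing $N_0=\lceil C_0M/J\rceil+1$ Sends before each group's program.

*Step 2: contraction.* Fix $\lambda\in\Sigma$, and put $r=|\lambda|\le1$ and $u=Mr^\nu\ge u_0$. Define

$$h(t)=\ln\max\{|1-\lambda/t|,\,1/u\}.$$

This function is first nonincreasing and then nondecreasing, because $|1-\lambda/t|$ is convex in $1/t$. Also $|1-\lambda|^2\le e^{-r\cos\varphi}$. So the logarithm of the modulus of the polynomial of block $j$ is at most

$$G_j=\sum_{t\in\text{group }j}h(t)+2\ln(1+T_jr)-\tfrac12N_0r\cos\varphi.$$

For $p\in\{\nu,\nu'\}$, we use the classical integral

$$\int_0^\infty\ln|1-\lambda/t|\,d(Mt^p)=\pi Mr^p\,\frac{\cos\big(p(\pi-|\arg\lambda|)\big)}{\sin\pi p}.$$

It is nonpositive for $p=\nu$, and at most $-Mr^{\nu'}/C$ for $p=\nu'$. Four corrections turn it into the sum of $h$ over the corresponding family of points.

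- Replacing the integrand by $h$ adds at most $CMr^p/u\le C$. To see this, use $|1-\lambda/t|\ge|1-r/t|$ and rescale $t$ by $r$.
- Deleting the range $Mt^p>\lfloor Mt_0^p\rfloor+1$ adds at most $CMr$. Indeed, $h(t)\ge-2r/t$ for $t\ge2r$. The range $t_0<t<2r$ occurs only if $r>t_0/2$, and it costs at most $CM$.
- For $p=\nu$, deleting the range $Mt^\nu<i_0$ subtracts at least $i_0\ln(u/2i_0)$.
- Passing to the sum adds at most $\ln u$. In the variable $Mt^p$, the remaining range consists of unit intervals, one more than there are points. Each point has its own adjacent interval on which $h$ is no smaller, and $h\ge-\ln u$ on the interval left over.

It remains to bound the terms with $T_j$. Suppose group $j+1$ has largest point $t$ and full size $D'=4\lceil t^{-\gamma}\rceil$. Then $T_j\le D'/t$, so

$$T_j^\alpha\le D't^{\gamma(1-\alpha)-\alpha}\le\sum_{t'\in\text{group }j+1}(t')^{\gamma(1-\alpha)-\alpha}.$$

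We have $0<\alpha-\gamma(1-\alpha)<\nu$ and $\ln(1+w)\le w^\alpha/\alpha$ for $w\ge0$. By (6), these groups contribute at most $CMr^\alpha$. At most two nonempty groups remain. For them, $T_jr\le Cu^{1/\nu}$ by (6). Altogether,

$$\sum_jG_j\le-4i_0\ln\frac u{2i_0}+C\ln u+M\Big(Cr^\alpha+Cr-\frac{r^{\nu'}}C-\frac{C_0\cos\varphi}2\,r\Big),$$

where $C$ does not depend on $C_0$, $i_0$ or $u_0$. Since $\nu'<\alpha<1$, a large $C_0$ makes the last bracket nonpositive on $(0,1]$. Next take $4i_0>C$, and then $u_0$ large. This gives $\sum_jG_j\le-\ln20$ and $N\le C\delta^{-\nu}$.

*Step 3: ordering.* Group sizes are at most $\bar D=8M^{2\gamma}$. The indices $j=0,\ldots,J-1$ split into at most $\bar D$ intervals of constant group size. On each interval, $T_j$ and the $l$th point of group $j$ are monotone in $j$, for every $l$. Moreover, $|h|\le C\ln M$ on $Z$ and $T_j\le CM^2$. Hence

$$U:=\sum_j|G_{j+1}-G_j|\le C\bar D^2\ln M.$$

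Execute the blocks in bit-reversed order of $j$. A run of consecutive blocks is then a disjoint union of at most $2\log_2J+1$ residue classes of $j$ modulo powers of two. For a fixed modulus, the sums of $G_j$ over the classes differ by at most $U$ and have negative average. So each is at most $U$. The sum over a run is therefore at most $CM^{4\gamma}\ln^2M\le C\delta^{-\eta}$, which proves (a).

Finally, $p_d\le CM^{2d}$ in every block. By Lemma 1, the logarithm of the product in (b) is at most $C\bar D\ln M\le C\delta^{-\eta}$. ■

We now return to (1) and (2), with $0<c<\varepsilon\theta/6$. Let $H=\operatorname{diag}(H_i)$, $A=cH^{-1}\mathcal L$ and $\|y\|_H^2=y^\dagger Hy/\Theta$. Then $\|y\|_H\le\|y\|\le\sqrt\kappa\|y\|_H$. The matrix $A$ vanishes on consensus vectors and maps into their $H$-orthogonal complement $\mathcal Z=\{y:\sum_iH_iy_i=0\}$.

For a complex $y\in\mathcal Z$ with $\|y\|_H=1$, put $\lambda=\langle Ay,y\rangle_H=cy^\dagger\mathcal Ly/\Theta$. Let $y_\perp$ be $y$ minus its average over the agents. Then $|\arg\lambda|\le\varphi$, and

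$$\operatorname{Re}\lambda\ge\delta\|y_\perp\|_H^2\ge\delta,\qquad |\lambda|^2\le\|Ay\|_H^2\le\frac{2c}{\varepsilon\theta}\operatorname{Re}\lambda\le\operatorname{Re}\lambda.$$

So the numerical range of $A|_{\mathcal Z}$ lies in $\Sigma$, and $\|A\|_H,\|I-A\|_H\le1$. The Crouzeix–Palencia theorem [13] states that the norm of a polynomial of a Hilbert space operator is at most $1+\sqrt2$ times its supremum on the numerical range. For the program of Lemma 2, this gives

$$\|P(A)|_{\mathcal Z}\|_H\le1/8.\tag{7}$$

Measure triples by the largest of their three $H$-norms. A string of Sends has norm at most $2$, and any part of a segment has norm at most $2\ell(1+\omega_j)$. Thus Lemma 2(b) bounds any part of a block. The triple after a whole block depends only on the value of $y$ at its start. Along a run of blocks, that value is bounded by Lemma 2(a) and [13]. Consequently, every stretch of consecutive instructions has norm at most

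$$\Gamma=\exp(C\delta^{-\eta}).\tag{8}$$

Set

$$\sigma=\frac1{4N\Gamma(\sqrt{mn}+2\Gamma)},\qquad K=\frac{5\Gamma\sqrt\kappa}{\sigma^2}.$$

A *period at level $R$* consists of $N$ iterations of (1) and (2), one for each instruction, with

$$\big(s(k-1),E_i(k)\big)=\begin{cases}(\sigma R,\ 1)&\text{for Send},\\ ((\omega+\sigma)\sigma R,\ K^2)&\text{for Hold}(\omega).\end{cases}$$

Lemma 3: Suppose a period at level $R$ starts at iteration $k$ with $\|y(k)\|_H\le R$. Assume that the costs are quadratic, or that $R$ is below a positive bound that may depend on the problem but not on $k$. Then:

(a) No agent triggers at a Hold.

(b) After each iteration of the period, $\|y\|_H,\|\hat y\|_H\le2\Gamma R$.

(c) $\|y(k+N)\|_H\le R/2$.

(d) If $\|\hat y(k-1)\|_H\le4\Gamma R$, all quantizer outputs in the period have norm at most $K$.

Proof: Put $v=\sigma R\tilde z$. Threshold $1$ forces $\tilde z=z$, since symbols are integer vectors. So a Send is executed up to a rounding error of norm at most $\sigma R\sqrt{mn}$. A Hold without a trigger is executed up to the error $\sigma v$ in $\hat y$. For quadratic costs, (2) is exactly $y\leftarrow y-A\hat y$. In general it is a $C^1$ map of $(y,\hat y)$ with this linearization, so it adds an error $o(R)$ on states of size $O(R)$.

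The $v$ of the first Send is overwritten without being used. We may therefore ignore it and compare with the ideal run from $(y(k),0,0)$. Suppose (a) and (b) have held so far, together with $\|v\|_H\le2\Gamma R$. By (8), the two runs differ by at most

$$N\Gamma\sigma(\sqrt{mn}+2\Gamma)R+o(R)=R/4+o(R).$$

The current triple thus has norm at most $2\Gamma R$. If the next instruction is a Hold, then

$$\|z\|+\|\tilde z\|\le\frac{4\Gamma\sqrt\kappa}{\sigma^2}+\frac{\sqrt{mn}}2+\frac{2\Gamma\sqrt\kappa}\sigma<K,$$

so no agent triggers. This proves (a) and (b) by induction. Under the hypothesis of (d), each Send has $\|z\|\le5\Gamma\sqrt\kappa/\sigma+\sqrt{mn}/2\le K$, which proves (d).

The gradients sum to zero, so the consensus component of $y(k)$ is zero for quadratic costs and $o(R)$ otherwise. By (7), $\|y(k+N)\|_H\le R/8+R/4+o(R)\le R/2$. ■

Theorem 1: Let Assumptions 1 and 2 hold, and let $0<c<\varepsilon\theta/6$. There are $N\le C\delta^{-\nu}$ and $K$ with $\ln K\le C(\delta^{-\eta}+\ln(mn))$ such that the following hold.

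1) For each $R_0>0$, there is an admissible schedule such that, for all quadratic costs with $\|x(0)\|\le R_0$,

$$\|y(1+pN)\|\le\sqrt\kappa\,R_0\,2^{-p},\qquad p=0,1,\ldots$$

In the following $N$ iterations the error is at most $KR_02^{-p}$. All quantizer outputs have norm at most $K$.

2) There is an admissible schedule such that, for all costs satisfying Assumption 1,

$$\limsup_{k\to\infty}\|y(k)\|^{1/k}\le2^{-1/(4N)}.$$

Both schedules are common to all agents. They depend only on $\delta,\varphi,\eta,\kappa,mn$ and, in part 1, on $R_0$.

Proof: The bound on $K$ follows from (8) and $\kappa<1/\delta$.

1) Run periods at the levels $R_02^{-p}$. The decomposition $x(0)=y(1)+\mathbf 1_n\otimes x^*$ is $H$-orthogonal, and $\hat y(0)=-\mathbf 1_n\otimes x^*$. Hence $\|y(1)\|_H,\|\hat y(0)\|_H\le R_0$. Lemma 3 now applies to every period by induction.

2) For $l=0,1,\ldots$, let *sweep $l$* consist of $2^l$ periods at the levels $\bar R_l2^{-p}$, $0\le p<2^l$, where $\bar R_l=\exp(-\delta2^l/20)$. Running the sweeps in order gives an admissible schedule. Below, constants in $O(\cdot)$ may depend on the problem, but not on $k$ or $l$.

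We first show that every trajectory eventually satisfies the hypothesis of Lemma 3. Use the Lyapunov function of [1]–[3],

$$V=\sum_i\big(f_i(x^*)-f_i(x_i)+\nabla f_i(x_i)^T(x_i-x^*)\big)\ge\frac\theta2\|y\|^2.$$

As a function of $\nabla F$, it has the $(1/\theta)$-Lipschitz gradient $y$. Put $w=\xi-x$. By (1), $\|w(k)\|=O(s(k-1))$. From $\|\mathcal L\xi\|^2\le2\xi^T\mathcal L\xi/\varepsilon$ and Young's inequality,

$$\begin{aligned}
V(k+1)-V(k)&\le-c(\xi-w)^T\mathcal L\xi+\frac{c^2}{2\theta}\|\mathcal L\xi\|^2\\
&\le-\frac c2\xi^T\mathcal L\xi+\frac{3c}{2\varepsilon}\|w\|^2\le-\frac{c\mu}4\|y_\perp\|^2+O(s(k-1)^2).
\end{aligned}$$

So $V$ is bounded and $y_\perp\to0$. The zero gradient sum then gives $y\to0$.

Replacing $x^*$ in $V$ by the average of the $x_i$ cannot decrease $V$. Near $x^*$ the Hessians are at most $2\Theta I$, so eventually $V\le\Theta\|y_\perp\|^2$. Hence, for large $k$,

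$$V(k+1)\le(1-\delta/4)V(k)+O(s(k-1)^2).$$

In period $p$ of a sweep, $s^2=O(4^{-p})$. At the end of sweep $l$, therefore, $\|y\|=O(\exp(-\delta2^l/8))=o(\bar R_{l+1})$. Thus Lemma 3 applies to every period of every late sweep. In particular, a late sweep $l$ ends with $\|y\|,\|\hat y\|=O(2^{-2^l})$.

It remains to show that sweep $l+1$, which restarts at a higher level, preserves this accuracy. As long as all its Sends output zero, $\hat y$ is constant. During that time, (2) gives $\|y\|=O(2^l2^{-2^l})$. If the first nonzero output occurs at level $R$, then $\sigma R/2\le\|y-\hat y\|=O(2^l2^{-2^l})$. Lemma 3(b) bounds the error by $O(R)$ for the rest of the sweep. So $\|y(k)\|=O(2^l2^{-2^l})$ throughout sweep $l+1$, where $k\le4N2^l$. The claim follows. ■

Next, the exponent $\nu$ is shown to be optimal. The costs below are the split chain of [5], [6]. They are placed on a network whose weights come from the shifted Grünwald formula for fractional derivatives [14]. Information crosses this network slowly in one direction, although $\mu$ is comparatively large.

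Theorem 2: Let $0\le\varphi<\pi/2$, $\kappa\ge2$, and let $n$ be a positive multiple of $3$. There is a network satisfying Assumption 2 with $1/(\varepsilon\mu)\le Cn^{1/\nu}$ and the following property. In every dimension $m$, there are quadratic costs with $\theta=1$, $\Theta=\kappa$ and $\|x(0)\|=1$ such that, for every gain and every schedule,

$$\|y(k)\|\ge10^{-4}\exp\Big(-\frac{21k}{n\sqrt\kappa}\Big)\qquad\text{whenever } m\ge\frac{12k}n+8.$$

Proof: *The network.* Let $\zeta=2\varphi/\pi$, so that $2-\zeta=1/\nu$. Write $(1-z)^{-\zeta}=\sum_{r\ge0}g_rz^r$. Let $\mathcal T$ be the lower triangular Toeplitz matrix of order $n-1$ with entries $g_{i-j}$. Let $(\mathcal By)_j=y_{j+1}-y_j$, and set

$$L=\mathcal B^T\mathcal T\mathcal B.$$

Its row and column sums vanish. Direct calculation gives $L_{ii}\le2$, $L_{i,i+1}=-1$, and $L_{ij}=0$ for $j>i+1$. For $r=i-j\ge1$, the weight $-L_{ij}$ is one of

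$$g_{r-1}-2g_r+g_{r+1},\qquad g_{r-1}-g_r,\qquad g_{r-1}.$$

If $\zeta=0$, this is the undirected path, and $\mu\ge4/n^2$. If $\zeta>0$, the $g_r$ are positive and decreasing, so the first expression is the smallest. It is the coefficient of $z^{r+1}$ in $(1-z)^{2-\zeta}$, and is at least $r^{\zeta-3}/C$. Summing over all pairs in $y^TLy=\frac12\sum_{i\ne j}(-L_{ij})(y_i-y_j)^2$ gives $\mu\ge n^{\zeta-2}/C$.

In both cases, $L$ is the Laplacian of a strongly connected balanced network. The matrix $I-L/2$ is doubly stochastic, so $\varepsilon\ge1/2$. With $w=\mathcal By$,

$$y^\dagger Ly=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm it})^{-\zeta}\Big|\sum_jw_je^{\mathrm ijt}\Big|^2dt.$$

The first factor has argument in $[-\varphi,\varphi]$. This verifies Assumption 2.

*The costs.* Let $b=n/3$. Call agents $i\le b$ low and agents $i>2b$ high. For $u\in\mathbb R^m$, put $u_0=1$ and $u_{m+1}=0$, and define

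$$f_i(u)=\frac12\|u\|^2+\frac{\kappa-1}4\sum_{j\in I_i}(u_j-u_{j+1})^2.$$

Here $I_i$ consists of the even $j\in[0,m]$ for high agents and the odd $j\in[0,m]$ for low agents. It is empty for the others. Then $I\le H_i\le\kappa I$ and $0<\|x(0)\|\le\sqrt n$. The optimality equations give

$$x^*_j=\frac{\sinh((m+1-j)\psi)}{\sinh((m+1)\psi)},\qquad \cosh\psi=1+\frac3{\kappa-1},$$

where $x_j^*$ is the $j$th coordinate of $x^*$. Hence $x^*_j\ge e^{-j\psi}/2$ for $2j\le m$. Also $\psi\le\sqrt{12/\kappa}$ and $e^\psi\le8$.

*Propagation.* Define the *depth* of an agent as the largest coordinate index at which $x_i$ has so far been nonzero, or $0$ if there is none. By (1), $\xi_i$ vanishes beyond this depth under every schedule. Agent $i$ hears only agents with index at most $i+1$. Applying the block diagonal matrix $H_i^{-1}$ raises the depth by at most one. It can do so only from even to odd at a high agent, or from odd to even at a low agent.

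Suppose the depths are at most $2p+1$ at high agents and at most $2p$ elsewhere. This holds initially with $p=0$. After $t\le b$ more iterations, all depths are at most $2p+1$, and agents $i\le2b-t$ still have depth at most $2p$. After $b+1$ iterations, the supposition therefore holds with $p+1$.

It follows that, at time $k$, coordinate $j=\lfloor2k/b\rfloor+4$ vanishes at every agent. Thus

$$\|y(k)\|\ge\frac{\sqrt n}2e^{-j\psi}\ge10^{-4}\|x(0)\|\exp\Big(-\frac{21k}{n\sqrt\kappa}\Big).$$

Rescaling $u_0$ normalizes $\|x(0)\|$ without changing the argument. ■

Remark 1: The proof uses only the rule by which nonzero coordinates spread. It applies equally to methods with exact messages and auxiliary variables that obey this rule, including the usual momentum methods.

Corollary 1: For a network, curvature bounds $\theta,\Theta$ and a dimension, let $k_\tau$ be the least $k$ for which some gain and schedule give $\|y(k)\|\le\tau$ for all quadratic costs satisfying Assumption 1 with $\|x(0)\|\le1$. Fix $\varphi$. For all sufficiently large $\bar\chi$ and all $0<\tau\le1/\bar\chi$,

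$$C^{-1}\bar\chi^{\,\nu}\ln(1/\tau)\le\sup k_\tau\le C\bar\chi^{\,\nu}\ln(1/\tau).$$

The supremum is over all dimensions, and over all networks and curvature bounds with Assumption 2 and $\chi\le\bar\chi$. The upper bound is attained with $c=\varepsilon\theta/7$ and an admissible schedule.

Proof: The upper bound is part 1 of Theorem 1, since $\kappa\le2\chi$. For the lower bound, apply Theorem 2 with $\kappa=2$, with $n$ of order $\bar\chi^{\,\nu}$, and with $m$ a sufficiently large multiple of $\ln(1/\tau)$. ■

The last theorem shows that the scale sequence cannot produce this acceleration without the trigger.

Theorem 3: Consider the undirected four-agent ring with weights $1,\varpi,1,\varpi$, where $0<\varpi\le1$. Give the two ends of one unit edge the cost $\frac12\|u-\mathbf 1_m\|^2$, and the ends of the opposite edge the cost $\frac12\|u+\mathbf 1_m\|^2$. Take $\theta=\Theta=1$, so that $\chi=(1+\varpi)/(2\varpi)$. For every schedule with all $E_i(k)\le m$, and also for exact communication $\xi=x$,

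$$\|y(k)\|\ge\|y(0)\|/2\qquad\text{for all }k\le1/(5\delta).$$

For $c<\varepsilon\theta/6$, this range includes all $k\le\chi$.

Proof: The Laplacian eigenvalues are $0,2\varpi,2,2+2\varpi$. This gives the stated $\chi$ and $\delta=2c\varpi$. Also $x^*=0$.

All vectors in (1) remain multiples of $\mathbf 1_m$. Two distinct symbols thus have squared distance at least $m$, so $\tilde z_i=z_i$ always. Agents with the same cost therefore have the same trajectory. Consider one coordinate. Rounding to a nearest point gives

$$|x_i(k)-\xi_i(k)|\le|x_i(k)-\xi_i(k-1)|.$$

Hence both $|x_i(k)|$ and $|x_i(k)-\xi_i(k)|$ are at most

$$S(k)=1+\sum_{t<k}\max_i|x_i(t+1)-x_i(t)|.$$

The same bounds hold for exact communication. By (2), $S(k+1)-S(k)\le\delta\max_i|\xi_i(k)|\le2\delta S(k)$. For $k\le1/(5\delta)$, we obtain $S(k)\le e^{2/5}<3/2$, and so $|x_i(k)|\ge1/2$. ■

**Example:** The mechanism can be checked by hand. In Theorem 3, take $m=1$, $\varpi=0.05$ and $c=0.1$, but use the threshold $E_i(k)=2$. The two pairs of agents have opposite trajectories, and the first pair obeys $x(k+1)=x(k)-0.01\xi(k)$. All entries below are exact.

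| $k$ | $s(k-1)$ | $x(k)$ | $z(k)$ | $\tilde z(k)$ | $\xi(k)$ |
|---|---|---|---|---|---|
| 1 | 0.5 | 1 | 2 | 2 | 1 |
| 2 | 0.01 | 0.99 | −1 | −1 | 0.99 |
| 3 | 0.03 | 0.9801 | 0 | −1 | 0.96 |
| 4 | 0.0105 | 0.9705 | 1 | 1 | 0.9705 |
| 5 | 95.109 | 0.960795 | 0 | 1 | 96.0795 |

The silent iteration $k=3$ reverses the sign of the next symbol. The silent iteration $k=5$ amplifies that symbol, and $x(6)=0$. With threshold $1$, no scale sequence brings the error below half its initial value within $20$ iterations. This schedule is tuned to one instance, whereas those of Theorem 1 serve a whole class of costs.

**Conclusions:** For quadratic costs with a known initial bound on balanced networks, the order $\chi$ in [1] can be lowered to $\chi^{\pi/(2(\pi-\varphi))}$, and no further in the worst case over networks and dimensions. The improvement comes entirely from the held symbol and the schedule. The constants are large, and the iterates may overshoot substantially within a period, so the result establishes a limit rather than a practical tuning rule. For nonquadratic costs, only the asymptotic factor has been proved. A uniform bound for such costs, and the optimal rate in a fixed dimension, remain open.
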